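# On the Conditioning of Randomly Perturbed Linear Bilevel Programs and Optimization Problems over the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bilevel programs with one or several follower criteria, a class which contains linear optimization over the weakly efficient set. The costs, the right-hand sides and the coefficients of the follower's variables in the follower's constraints are independently and uniformly perturbed. We assume that the constraint polytope is bounded and has a strictly feasible point. A number $K$ bounds the dimensions, the data, the polytope, and the reciprocals of the noise and of the feasibility margin. Without coupling constraints, we prove that the optimal solutions of all programs within a small distance $\rho$ of the random one form a set of expected diameter at most $K^{O(1)}\rho^{1/6}$. With probability at least $1-1/K$, all programs within distance $K^{-O(\log m)}$ have the same optimal basis, where $m$ is the number of constraints. This gives a priori quasi-polynomial values for all the constants needed by the dual penalty function method. With coupling constraints the bound on the dual variables remains valid, whereas stability and the bound on the penalty parameter fail.

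## 1. Introduction

Quy and Muu [15] treat linear bilevel programs and optimization over the efficient set by penalizing a duality gap and branching on the dual variables. Their method needs three constants: an exact penalty parameter $t$, a bound $M$ on the dual variables (to construct the initial simplex), and, for the efficient set, Philip's lower bound $\delta$ on the weights [14]. They assume that the dual set is bounded, take $\delta$ sufficiently small, and estimate $t$ in one special case. They point out that a large $t$ causes instability, while a small $t$ may give a wrong solution.

The same difficulty occurs throughout bilevel programming. Natural certificates for a "big-$M$" are hard to verify [12]. The known general bounds for $M$ [5], and for the effect of feasibility tolerances [2], can be exponential in the input length. Behind these facts is a more basic question: *how accurately must the data be known in order to determine the solution?* In the worst case no accuracy suffices, because the optimal value is discontinuous in the data.

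For linear programs this question is answered by condition numbers, which are known to be moderate for random or randomly perturbed data [6, 8, 16]; see also [1]. For discrete problems, the isolation lemma [13] and the winner and loser gaps of Beier and Vöcking [3] play a similar role; see also [9]. The first group of results relies on convexity, and the second on distinct solutions being far apart. A bilevel program has neither property. Generic regularity of the lower level is studied in [11], but it does not quantify the stability of a global solution.

In this paper we answer the question for randomly perturbed programs, under hypotheses (H1)–(H3) of Section 2. Suppose first that there are no coupling constraints.

- The optimal solution is Hölder stable, with a polynomial constant, against *all* small changes of the data (Theorem 3.1).
- With high probability, $O(\log m\log K)$ binary digits of each datum determine the optimal basis exactly (Theorem 4.1).
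- Consequently one may take $t=M=1/\delta=K^{O(\log m)}$ (Corollary 5.1).

With coupling constraints, the bound on $M$ survives (Theorem 5.1), but stability and the bound on $t$ do not (Proposition 5.1). Thus the removal of coupling constraints by exact penalization [10] cannot in general preserve our hypotheses.

The main tool is a single volume-preserving deformation of the data which, up to a small error, favors the leader more than any much smaller perturbation does. It combines a projective transformation of the constraint polytope with the classical device of adding a small multiple of the leader's cost to the follower's cost (see e.g. [7]). The second tool is a halving argument for the number of nearly active constraints. Its isolation step is adapted from [3, 13].

## 2. The Problem Statement and Examples

Let $x=(u,v)\in R^n\times R^q$, $N=n+q$, and $f=(a,b)$. As in [15], products of vectors are inner products, except that a column followed by a row is a matrix. Consider the problem

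$$\alpha:=\min\{fx \mid A_1u+B_1v\le p^1,\ v\in WE(C,Y(u))\}.\tag{Q}$$

Here $Y(u):=\{v\mid A_2u+B_2v\le p^2\}$, $C$ is a $k\times q$ matrix, and $WE(C,Y(u))$ is the set of weakly efficient points for minimizing $Cv$ over $Y(u)$. This is the linear case of the problem in [4]. We say that there are *no coupling constraints* if $B_1=0$. Sign constraints are counted among the rows.

Write all $m$ constraints as $X:=\{x\mid Gx\le p\}$. Let $g_j$ be the rows of $G$, let $z_j(x):=p_j-g_jx$ be the slacks, and let $z^2(x)$ be the vector of the follower's slacks. The *data* are $\omega=(G,p,C,f)$. Put

$$\Lambda:=\Big\{(\lambda,\pi)\ge0 \;\Big|\; \sum_i\lambda_i=1,\ C^T\lambda+B_2^T\pi=0\Big\},\qquad h(\pi,x):=\pi z^2(x).$$

By linear scalarization and duality, $x\in X$ is feasible for (Q) if and only if $h(\pi,x)=0$ for some $(\lambda,\pi)\in\Lambda$. We call such a pair a *certificate* of $x$. Hence the feasible set $D$ of (Q) is a union of faces of $X$. If $B_1=0$ and $X$ is nonempty and bounded, then (Q) has an optimal solution.

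### 2.1. Optimization Over the Efficient Set and Weakly Efficient Set

If $n=0$ and there are no leader's constraints, (Q) is the minimization of a linear function over the weakly efficient set of a multiple objective linear program. A point having a certificate with $\lambda>0$ is efficient.

### 2.2. Bilevel Programming

If $k=1$, (Q) is the optimistic linear bilevel program, and $h$ is the duality gap penalized in [15, 17].

For example, let the leader minimize $-v$ subject to $u\ge-1$, and let the follower minimize $v$ subject to $|v|\le1$ and $u-\epsilon v\le1$. For small $\epsilon>0$ the optimal value is $-1$, and every certificate of the solution has $|\pi|_1\ge1/\epsilon$. For small $\epsilon<0$ the optimal value is $1$. Small changes of $f$, $C$ and $p$ do not remove this jump, so $B_2$ has to be perturbed as well.

### 2.3. Random Perturbations

The matrices $A_1,A_2,B_1$ are fixed. The entries of $B_2,C,p,f$ are independent, and each is uniform on an interval. Let $\Omega$ be the resulting box of data. We assume, for some $K\ge2$:

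**(H1)** $N,m,k\le K$, all data lie in $[-K,K]$, and all the intervals have length at least $1/K$.

**(H2)** $X\subset[-K,K]^N$ for every $\omega\in\Omega$.

**(H3)** There is a point $x^0$ with $z_j(x^0)\ge1/K$ for all $j$ and all $\omega\in\Omega$.

Distances are measured in the maximum norm $|\cdot|$, and $\mathbf 1$ is a column of ones. Logarithms are to base 2. The letter $c$ denotes absolute constants, which may change from place to place. We write $O_K(\tau)$ for a quantity of norm at most $K^c\tau$. A number is *small* if it is at most $K^{-c}$ for a sufficiently large $c$, and data are *near* $\Omega$ if their distance from $\Omega$ is small.

In the proofs we move the origin to $x^0$, which replaces $p$ by $p-Gx^0$. Slacks and certificates are unchanged. The change of data preserves volume and distorts distances by a factor at most $K^c$. Given $G$ and $C$, the vectors $p$ and $f$ remain independent and uniform on boxes with sides at least $1/K$.

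**Lemma 2.1.** *After this translation there is $H=K^c\ge K$ such that all data near $\Omega$ satisfy $|\omega|\le H$, $p\ge\mathbf 1/H$ and $X\subset[-H,H]^N$.*

*Proof.* On $\Omega$ we have $p\ge\mathbf 1/K$, and no point of norm $3K$ lies in $X$. By homogeneity, $\max_jg_jx\ge|x|/(3K^2)$ for all $x$. After a small change of $G$ this holds with $6K^2$ in place of $3K^2$. Then $|x|\le6K^2|p|$ on $X$. The other claims are clear. ■

Thus $|fx|\le H^3$ on $X$. We give the value $H^3+1$ to a minimum of $fx$ over an empty set. All the value functions below are semialgebraic, hence measurable.

**Lemma 2.2.** *Let $\Psi$ be an injective volume-preserving map of the random entries which moves each point by at most a small $\tau$. If $\varphi$ is measurable and $|\varphi|\le L$ near $\Omega$, then*

$$\mathbb E\,\varphi(\Psi\omega)-\mathbb E\,\varphi(\omega)=O_K(L\tau).$$

*The same holds for a small translate of $\Omega$, and for $f$ alone when the other data are fixed.*

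*Proof.* The set $\Psi(\Omega)$ has the same volume as $\Omega$ and lies in its $\tau$-neighborhood. There are at most $4K^2$ random entries, so by (H1) this neighborhood has volume $(1+O_K(\tau))\operatorname{vol}\Omega$. Hence the symmetric difference of $\Omega$ and $\Psi(\Omega)$ has relative volume $O_K(\tau)$. The other cases are proved in the same way. ■

## 3. Stability of the Optimal Solution

Let $C_1$ be the first row of $C$. Define two maps of the data, each of which leaves the unnamed entries unchanged:

$$F_s:\ (B_2,\,p^1)\mapsto(B_2-s\,p^2C_1,\ p^1+2H^6s\mathbf 1),\qquad S_s:\ C\mapsto C+s\mathbf 1b.$$

Each map translates some entries by an amount depending only on the other entries. So both preserve volume, and their inverses are $F_{-s}$ and $S_{-s}$. Near $\Omega$, for small $|s|$, they move points by $O_K(|s|)$ and have Lipschitz constants $O_K(1)$. Put $\Phi_s:=S_sF_s$.

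The first lemma allows coupling constraints.

**Lemma 3.1.** *Let $\omega$ be near $\Omega$, let $s>0$ be small, and let $x=(u,v)$ be feasible for $\omega$. Then*

$$y:=\frac{x}{1-sC_1v}$$

*is feasible for $F_s\omega$, satisfies $y-x=O_K(s)$, and has a certificate with $|\pi|_1\le H/s$.*

*Proof.* Since $|C_1v|\le H^3$, we have $|y-x|\le2H^4s$ and $|G(y-x)|\le2H^6s$. So $y$ satisfies the leader's constraints of $F_s\omega$.

Put $\hat B_2=B_2-sp^2C_1$. The follower's slack vector of $y$ in $F_s\omega$ is

$$p^2-\frac{A_2u+B_2v-sp^2C_1v}{1-sC_1v}=\frac{z^2(x)}{1-sC_1v}.$$

It is nonnegative and has the same zeros as $z^2(x)$.

Let $(\lambda,\pi)$ be a certificate of $x$, and put $\mu=s\,\pi p^2\ge0$. Then

$$C^T(\lambda+\mu e_1)+\hat B_2^T\pi=0.$$

Therefore $(\hat\lambda,\hat\pi)=(\lambda+\mu e_1,\pi)/(1+\mu)$ is a certificate of $y$. Finally,

$$|\hat\pi|_1\le H\,\hat\pi p^2=\frac{H\mu}{s(1+\mu)}\le\frac Hs.\qquad ■$$

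**Lemma 3.2.** *Let $\omega,\omega'$ be data near $\Omega$ without coupling constraints. If $s>0$ is small and $|\omega-\omega'|\le s^3$, then*

$$\alpha(\Phi_s\omega)\le\alpha(\omega')+K^cs.$$

*Proof.* Let $x'$ be optimal for $\omega'$. Lemma 3.1 gives a point $y'=x'+O_K(s)$ which is feasible for $F_s\omega'$ and has a certificate $(\lambda,\pi)$ with $|\pi|_1\le H/s$.

Hats will refer to the data $F_s\omega$, which differ from $F_s\omega'$ by $O_K(s^3)$. Thus $\hat Gy'\le\hat p+\kappa\mathbf 1$ with $0\le\kappa=O_K(s^3)$. Since $\hat p\ge\mathbf 1/H$, the point

$$y=(u,v):=(1-H\kappa)y'$$

lies in $\hat X$, and $y-y'=O_K(s^3)$. The certificate equations of $y'$ now give

$$C^T\lambda+\hat B_2^T\pi=O_K(s^2),\qquad \pi\hat z^2(y)=O_K(s^2).$$

Since $B_1=0$, every $w\in\hat Y(u)$ satisfies $(u,w)\in\hat X$. For every such $w$,

$$\lambda C(v-w)=\pi\hat z^2(u,v)-\pi\hat z^2(u,w)+O_K(s^2)\le K^cs^2.\tag{1}$$

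Choose $w$ to minimize $(\lambda C+sb)w$ over $\hat Y(u)$. Since $\lambda C+sb=\lambda(C+s\mathbf 1b)$, the point $(u,w)$ is feasible for $\Phi_s\omega$. By the choice of $w$ and by (1),

$$s\,b(w-v)\le\lambda C(v-w)\le K^cs^2.$$

Hence

$$\alpha(\Phi_s\omega)\le au+bw\le fy+K^cs=\alpha(\omega')+O_K(s).\qquad ■$$

Let $U_\rho(\omega)$ be the set of all data without coupling constraints within distance $\rho$ of $\omega$. The matrices $A_1$ and $A_2$ may also vary in $U_\rho(\omega)$. Let $X^*_\rho(\omega)$ be the union of the sets of optimal solutions of all $\omega'\in U_\rho(\omega)$.

**Theorem 3.1.** *Suppose that (H1)–(H3) hold and $B_1=0$. There is an absolute constant $c$ such that, for $0<\rho\le K^{-c}$,*

(i) $\displaystyle\mathbb E\sup_{\omega'\in U_\rho(\omega)}|\alpha(\omega')-\alpha(\omega)|\le K^c\rho^{1/3}$;

(ii) $\mathbb E\,\operatorname{diam}X^*_\rho(\omega)\le K^c\rho^{1/6}$.

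*Proof.* (i) Choose $s=O_K(\rho^{1/3})$ such that $\rho\le s^3$ and $\Phi_s^{-1}$ maps data at distance at most $\rho$ to data at distance at most $s^3$. Let $\omega'\in U_\rho(\omega)$. Applying Lemma 3.2 to the pairs $(\omega,\omega')$ and $(\Phi_s^{-1}\omega',\Phi_s^{-1}\omega)$, we obtain

$$\alpha(\Phi_s\omega)-K^cs\le\alpha(\omega')\le\alpha(\Phi_s^{-1}\omega)+K^cs.\tag{2}$$

Let $\Delta(\omega)$ be the right-hand side of (2) minus the left-hand side. Since (2) also holds for $\omega'=\omega$,

$$|\alpha(\omega')-\alpha(\omega)|\le\Delta(\omega)\qquad\forall\,\omega'\in U_\rho(\omega).$$

Lemma 2.2, applied to $\Phi_s$ and $\Phi_s^{-1}$, gives $\mathbb E\Delta=O_K(s)$. Undoing the translation changes $\alpha(\omega')-\alpha(\omega)$ only by $O_K(\rho)$.

(ii) Fix a coordinate $i$ and put $\theta=\sqrt s$. Let $\omega_\pm$ be obtained from $\omega$ by replacing $f$ with $f\pm\theta e_i$. Let $x'$ be optimal for some $\omega'\in U_\rho(\omega)$, whose cost vector is $f'$. The point $x'$ is also feasible for $\omega'_\pm\in U_\rho(\omega_\pm)$. Hence

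$$f'x'\pm\theta x'_i\ge\alpha(\omega_\pm)-\Delta(\omega_\pm),\qquad f'x'\le\alpha(\omega)+\Delta(\omega).$$

So $x'_i$ lies in an interval which does not depend on $\omega'$, and whose length $\ell_i$ satisfies

$$\theta\ell_i=\big[2\alpha(\omega)-\alpha(\omega_+)-\alpha(\omega_-)\big]+2\Delta(\omega)+\Delta(\omega_+)+\Delta(\omega_-).$$

Each term containing $\Delta$ has expectation $O_K(s)$, by Lemma 2.2 for $\Omega$ and its translates.

The bracket equals $\psi(\omega_-)-\psi(\omega)$, where $\psi(\omega):=\alpha(\omega_+)-\alpha(\omega)$. Since $|\psi|\le H\theta$, Lemma 2.2 shows that the bracket has expectation $O_K(\theta^2)$. Thus $\mathbb E\ell_i=O_K(\sqrt s)$. Summing over $i$ proves (ii). ■

## 4. Stability of the Optimal Basis

To pass from approximate to exact stability we need to know that the inactive constraints at the solution are not nearly active. Until Theorem 4.1, coupling constraints are allowed, and $G$ and $C$ are fixed.

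For almost every $p$, no point of $X$ has more than $N$ active constraints, because any $N+1$ rows of $G$ are linearly dependent. For almost every $f$, the vertices of $X$ have distinct costs. So almost surely, if (Q) is feasible, it has a unique optimal solution $x^*$, which is a vertex with exactly $N$ active constraints. We call the set $T$ of these constraints the *optimal basis*.

A point of a set is *$\gamma$-optimal* if its cost exceeds the minimum on that set by at most $\gamma$.

**Lemma 4.1.** *Let $Z\subset[-H,H]^N$ be a compact set not depending on $f$, and let $\gamma,\eta>0$. With probability $1-O_K(\gamma/\eta)$ over $f$, there are no index $j$ and $\gamma$-optimal points $x,x'\in Z$ such that $z_j(x')\le0$ and $z_j(x)\ge\eta$.*

*Proof.* Fix $j$. We may assume that $\tau:=3\gamma/\eta$ is small and that both sets in the following formula are nonempty:

$$\psi(f):=\min\{fx\mid x\in Z,\ z_j(x)\le0\}-\min\{fx\mid x\in Z,\ z_j(x)\ge\eta\}.$$

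If two such points exist, then $|\psi(f)|\le\gamma$. Moreover $\psi(f+\tau g_j)\ge\psi(f)+\tau\eta$. By Lemma 2.2,

$$\mathbb P\big(\psi(f)\ge-\gamma\big)\le\mathbb P\big(\psi(f+\tau g_j)>\gamma\big)\le\mathbb P\big(\psi(f)>\gamma\big)+O_K(\tau).$$

Hence $\mathbb P(|\psi|\le\gamma)=O_K(\tau)$. It remains to sum over $j$. ■

Let $\mathcal I$ be the family of supports of $\pi$ for $(\lambda,\pi)\in\Lambda$. It does not depend on $p$ or $f$. For $r\ge0$ put

$$D_r(p):=\bigcup_{I\in\mathcal I}\{x\mid g_jx=p_j\ (j\in I),\ \ g_jx\le p_j+r\ (j\notin I)\},$$

and let $\alpha_r(p)$ be the minimum of $fx$ over $D_r(p)$. Then $D_0=D$ and $\alpha_0=\alpha$.

**Lemma 4.2.** *For small $r$ we have $\mathbb E(\alpha_0-\alpha_r)=O_K(r)$.*

*Proof.* Relax the inequalities one index at a time. At the step for index $j$, fix all the data except $p_j$. The sets with $j\in I$ do not change in this step. The minimum over the sets with $j\notin I$ is a nonincreasing function $\beta$ of the bound on $g_jx$, and $|\beta|\le H^3+1$.

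So this step lowers the optimal value by at most $\beta(p_j)-\beta(p_j+r)$. The expectation of this difference over $p_j$ is at most $2(H^3+1)Kr$. Summing over $j$ proves the lemma. ■

**Proposition 4.1.** *Suppose that (H1)–(H3) hold. With probability at least $1-K^{-3}$, either (Q) is infeasible or*

$$z_j(x^*)\ge\eta_*:=K^{-c\log m}\qquad\forall\,j\notin T.$$

*Proof.* Let $\nu(\eta)$ be the number of indices $j$ with $0<z_j(x^*)<\eta$, and put $\nu=0$ if (Q) is infeasible. We claim that, for $0<\eta\le1$, every integer $l\ge1$, and $\epsilon=K^{-c}\eta$,

$$\mathbb P\big(\nu(\eta)<2l,\ \nu(\epsilon)\ge l\big)\le3K^{-6}.\tag{3}$$

The proposition follows from (3). Indeed, $\nu(1)<m\le2^J$ with $J=\lceil\log m\rceil$. Apply (3) successively with $l=2^{J-1},\dots,2,1$. We obtain $\nu(K^{-cJ})=0$ outside an event of probability at most $3JK^{-6}\le K^{-3}$.

To prove (3), take $\gamma=K^{-c}\eta$, $r=K^{-c}\gamma$ and $\epsilon=K^{-c}r$ with $c$ large. Call $(p,f)$ *good* if it has the almost sure properties stated at the beginning of this section and satisfies the following two conditions.

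(a) $\alpha_0(p)-\alpha_r(p)\le\gamma$.

(b) If $x,x'$ are $2\gamma$-optimal in $D_r(p)$ and $z_j(x')\le0$, then $z_j(x)<\eta$.

By Lemma 4.2 with Markov's inequality, and by Lemma 4.1, the pair $(p,f)$ is good with probability at least $1-2K^{-6}$.

For a set $P$ of $l$ indices, let $E_P$ be the event that $(p,f)$ is good, (Q) is feasible, $\nu(\eta)<2l$, and $0<z_j(x^*)<\epsilon$ for all $j\in P$. Fix $f$ and all $p_j$ with $j\notin P$. Divide the range of $p_P$ into boxes whose sides lie between $r/2$ and $r$.

Consider a box containing a point $p$ of $E_P$, with optimal solution $x$. Let $p'$ be any point of $E_P$ in the same box, with optimal solution $x'$ and optimal basis $T'$. No constraint in $P$ is active at either solution. Hence the supports of their certificates avoid $P$, and so

$$x'\in D_r(p),\qquad x\in D_r(p').$$

Using (a) for $p'$ and then for $p$, we get

$$fx'\le\alpha_r(p')+\gamma\le fx+\gamma\le\alpha_r(p)+2\gamma.$$

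Thus $x$ and $x'$ are both $2\gamma$-optimal in $D_r(p)$. For $j\in T'$ we have $g_jx'=p'_j=p_j$. By (b),

$$T'\subset\{j\mid p_j-g_jx<\eta\}.$$

The set on the right does not depend on $p'$ and has fewer than $N+2l$ elements. So there are at most $m^{2l}$ possibilities for $T'$.

Each $T'$ determines $x'$, since $T'$ avoids $P$. It therefore confines $p'_P$ to the cube $g_jx'<p'_j<g_jx'+\epsilon$ $(j\in P)$. Consequently $E_P$ occupies a fraction at most $m^{2l}(2\epsilon/r)^l$ of each box. Summing over the at most $m^l$ sets $P$ gives

$$\mathbb P\Big(\bigcup_PE_P\Big)\le(2m^3\epsilon/r)^l\le K^{-6}.$$

This proves (3). ■

**Theorem 4.1.** *Suppose that (H1)–(H3) hold and $B_1=0$. There is an absolute constant $c$ such that the following holds with probability at least $1-1/K$, for $\rho=K^{-c\log m}$. Every program in $U_\rho(\omega)$ has a unique optimal solution, and its set of active constraints is the optimal basis $T$ of $\omega$.*

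*Proof.* By Theorem 3.1(ii) and Markov's inequality, we can choose $\rho=K^{-c\log m}$ so that

$$\rho+\operatorname{diam}X^*_\rho(\omega)\le\eta_*/(4H^2)$$

with probability at least $1-K^{-3}$. Suppose that this inequality and the conclusion of Proposition 4.1 both hold.

Let $x'$ be optimal for some $\omega'\in U_\rho(\omega)$. The slacks of $x'$ in $\omega'$ differ from those of $x^*$ in $\omega$ by less than $\eta_*$. So all the constraints active at $x'$ belong to $T$.

The optimal set of $\omega'$ is a nonempty union of faces of its constraint polytope. Each of its vertices has $N$ linearly independent active constraints, and these must be exactly the constraints in $T$. Hence there is only one such vertex, and it is the only optimal solution. ■

*Remark 1.* The largest $\rho$ for which the conclusion of Theorem 4.1 holds is the bilevel analogue of the distance to ill-posedness in [6]. In particular, one may round all the data to $O(\log m\log K)$ binary digits, solve the rounded program, and recover $x^*$ exactly from the equations $g_jx=p_j$ $(j\in T)$. A smaller failure probability is obtained by increasing $K$.

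*Remark 2.* If $A_1$ and $A_2$ are also random, the results apply after conditioning on them. A centered normal variable of variance $\sigma^2$ is a mixture of uniform variables on $[-\sigma\chi,\sigma\chi]$, where $\chi$ has the chi distribution with three degrees of freedom. So the results also apply to Gaussian noise, conditionally on any values of these widths for which (H1)–(H3) hold.

## 5. Application to the Penalty Function Method

### 5.1. Programs Without Coupling Constraints

When the follower's feasible set is bounded, $\Lambda$ is unbounded, so it has to be truncated before the method of [15] can start. Put

$$\Lambda_M:=\{(\lambda,\pi)\in\Lambda\mid\lambda_i\ge1/M\ \ \forall i,\ \ |\pi|_1\le M\},$$

and consider the penalized problem

$$\min\{fx+t\,h(\pi,x)\mid(\lambda,\pi)\in\Lambda_M,\ x\in X\}.\tag{Q$_t$}$$

**Corollary 5.1.** *Suppose that (H1)–(H3) hold and $B_1=0$. Let $M=K^{c\log m}$ with a sufficiently large absolute constant $c$. With probability at least $1-1/K$:*

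(i) *The solution $x^*$ has a certificate in $\Lambda_M$. In particular, it is also the unique solution when the follower is required to be efficient rather than weakly efficient.*

(ii) *For every $t\ge M$, every optimal solution of* (Q$_t$) *has $x=x^*$ and $h(\pi,x)=0$.*

*Proof.* We work on the event of Theorem 4.1 and put $\delta=1/M$.

(i) Replace $C$ and $B_2$ by

$$C'=(1-k\delta)C+\delta\mathbf 1\mathbf 1^TC,\qquad B_2'=B_2+\delta\mathbf 1C'_1.$$

The new data lie in $U_\rho(\omega)$, so their solution has a certificate $(\lambda,\pi)$ with $\pi$ supported in $T$. The certificate equation reads

$$C'^T(\lambda+\delta|\pi|_1e_1)+B_2^T\pi=0.$$

Dividing by $1+\delta|\pi|_1$, we obtain $C'^T\hat\lambda+B_2^T\hat\pi=0$ with $\hat\lambda$ in the unit simplex and $|\hat\pi|_1\le M$. Since

$$C'^T\hat\lambda=C^T\big((1-k\delta)\hat\lambda+\delta\mathbf 1\big),$$

the pair $\big((1-k\delta)\hat\lambda+\delta\mathbf 1,\ \hat\pi\big)$ is a certificate of $x^*$ in $\Lambda_M$.

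(ii) Let $(\lambda,\pi,x)$ solve (Q$_t$). By (i), $fx+th(\pi,x)\le fx^*$. Since

$$h(\pi,x)=\pi(p^2-A_2u)+\lambda Cv,$$

the point $v$ minimizes $(b+t\lambda C)v$ over $Y(u)$. Thus $x$ is feasible for the data $S_{1/t}\omega\in U_\rho(\omega)$. These data have the same polytope and the same cost as $\omega$, so their unique optimal solution is $x^*$. As $fx\le fx^*$, we conclude that $x=x^*$, and then $h(\pi,x)=0$. ■

### 5.2. Programs With Coupling Constraints

Let (Q$^M$) be Problem (Q) with the additional requirement that $x$ have a certificate with $|\pi|_1\le M$. For $k=1$ this is the problem solved by the usual big-$M$ reformulation.

**Theorem 5.1.** *Suppose that (H1)–(H3) hold, with $B_1$ arbitrary. There is an absolute constant $c$ with the following properties.*

(i) *Let $0<\epsilon<1$ and $M>0$. With probability at least $1-K^c/(\epsilon M)$, either* (Q) *is infeasible, or* (Q$^M$) *is feasible and its optimal value is at most $\alpha+\epsilon$.*

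(ii) *Let $M\ge K^{c\log m}$. With probability at least $1-1/K$, either* (Q) *is infeasible, or* (Q) *and* (Q$^M$) *have the same unique optimal solution.*

*Proof.* (i) Let $\alpha^M\ge\alpha$ be the optimal value of (Q$^M$). We may assume that $s=H/M$ is small. Lemma 3.1 gives

$$\alpha^M(F_s\omega)\le\alpha(\omega)+K^cs,$$

and by our convention this also holds when $\omega$ is infeasible. Lemma 2.2 then yields $\mathbb E(\alpha^M-\alpha)=O_K(1/M)$. Markov's inequality proves (i), since an infeasible problem has a value at least $1$ above that of any feasible one.

(ii) Take $\gamma=K^{-c}\eta_*$ so that Lemma 4.1, applied to $Z=D$ and $\eta=\eta_*$, fails with probability at most $K^{-3}$. For $M\ge K^{c\log m}$, assertion (i) with $\epsilon=\gamma$ also fails with probability at most $K^{-3}$. Exclude these two events and the exceptional event of Proposition 4.1, and suppose that (Q) is feasible.

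The feasible set of (Q$^M$) is a union of faces of $X$, so it has an optimal vertex $x'$. This vertex is $\gamma$-optimal in $D$. By Lemma 4.1, every constraint active at $x'$ has slack less than $\eta_*$ at $x^*$, and hence belongs to $T$. Therefore $x'=x^*$. ■

The other results do not extend to coupling constraints.

**Proposition 5.1.** *For every large $q$ there is a random bilevel program with coupling constraints which satisfies (H1)–(H3) with $K=q^4$, is feasible, and has the following properties with probability at least $1/(40q)$.*

(i) *Changing one follower's cost by at most $2^{-q}$ lowers the optimal value by at least $1$.*

(ii) *For $0\le t<2^q/6$, the infimum of $fx+th(\pi,x)$ over $\Lambda\times X$ is less than $\alpha$.*

*Proof.* Let $\sigma=q^{-4}$ and $n=2q$. An entry said to be *close to* a number is uniform within $\sigma$ of it.

The follower has $2q$ constraints $b_jv-u_j\le p_j$, with $p_j$ uniform on $[1,1+\sigma]$. For each $i<q$ there are two rows $b_{i,0},b_{i,1}$. Their first $q-1$ entries are close to those of $e_i$, and their last entries $w_{i,0},w_{i,1}$ are uniform on $[0,1]$. The two remaining rows $b_\pm$ are close to $\pm e_q$. The first $q-1$ entries of the row $C$ are close to $-1$, and its last entry is $-d$, with $d$ uniform on $[0,2q]$.

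The leader bounds each $u_j$ from above by a number uniform on $[1,1+\sigma]$, and each $\pm v_i$ by a number uniform on $[\sigma,2\sigma]$. The entries of $a$ are close to $-1$, and those of $b$ are close to $0$. Hypotheses (H1)–(H3) hold with $x^0=0$.

Almost surely $C$ is not in the span of any $q-1$ rows $b_j$. Then every feasible point has at least $q$ active follower's constraints. For each of them $u_j\le-1+6\sigma$, while all the other $u_j$ are at most $1+\sigma$. Hence $\alpha\ge-1/2$.

For $\xi\in\{0,1\}^{q-1}$ and $0\le\tau\le3q$, solve the first $q-1$ coordinates of

$$\sum_{i<q}\pi_ib_{i,\xi_i}+\tau b_\pm+C=0.\tag{4}$$

The matrix of this system is within $\sigma$ of the identity, so $\pi_i\in[1/2,2]$ and $|d\pi_i/d\tau|\le2\sigma$. At $\tau=0$ the last coordinate of the left-hand side of (4) is $R_\xi-d$, where

$$R_\xi:=\sum_i\pi_iw_{i,\xi_i}\in[0,2q]$$

and the $\pi_i$ do not depend on the $w$'s or on $d$. The derivative of this coordinate in $\tau$ is within $1/4$ of $\pm1$. So (4) holds in full for one choice of sign and some $\tau\le\frac43|R_\xi-d|$. Taking $v=0$ and making these $q$ constraints active shows that (Q) is feasible.

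Put $\epsilon=2^{-q}$, and let $L$ be the number of $\xi$ with $|R_\xi-d|\le\epsilon$. For each $\xi$ this inequality has probability between $\epsilon/(2q)$ and $\epsilon/q$. For $\xi\ne\xi'$ the difference $R_\xi-R_{\xi'}$ has density at most $2$, so both inequalities hold with probability at most $8\epsilon^2/q$. Thus

$$\mathbb EL\ge\frac1{4q},\qquad\mathbb EL^2\le\frac5{2q},\qquad\mathbb P(L>0)\ge\frac{(\mathbb EL)^2}{\mathbb EL^2}\ge\frac1{40q}.$$

Suppose that $|R_\xi-d|\le\epsilon$. Define $\bar x$ by $v=0$, $u_j=-p_j$ for the $q-1$ rows $b_{i,\xi_i}$, and $u_j=1$ for the other $q+1$ rows. Then $\bar x\in X$ and $f\bar x\le-3/2$. Replacing $d$ by $R_\xi$ makes $\bar x$ feasible, which proves (i). For the original $d$, equation (4) gives a point of $\Lambda$ at which $h(\cdot,\bar x)\le3\tau\le6\epsilon$, which proves (ii). ■

*Comment.* With coupling constraints, then, a quasi-polynomial big-$M$ suffices with high probability, although the gap penalty may need an exponential parameter. The results of this paper concern precision and the size of constants; they do not give a polynomial-time algorithm. We have not optimized the exponents $1/3$ and $1/6$, and we do not settle whether the factor $\log m$ in Theorems 4.1 and 5.1(ii) is necessary.

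## References

1. E. Bach, A. E. Black, S. Huiberts, and S. Kafer, Beyond smoothed analysis: analyzing the simplex method by-the-book, arXiv:2510.21613.
2. Y. Beck, D. Bienstock, M. Schmidt, and J. Thürauf, On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level, *J. Optim. Theory Appl.* **198** (2023) 428–447.
3. R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.* **35** (2006) 855–881.
4. H. Bonnel and J. Morgan, Semivectorial bilevel optimization problem: penalty approach, *J. Optim. Theory Appl.* **131** (2006) 365–382.
5. C. Buchheim, Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations, *Operations Research Letters* **51** (2023) 618–622.
6. D. Cheung and F. Cucker, Solving linear programs with finite precision: I. Condition numbers and random programs, *Math. Program.* **99** (2004) 175–196.
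7. S. Dempe and H. Schmidt, On an algorithm solving two-level programming problems with nonunique lower level solutions, *Comput. Optim. Appl.* **6** (1996) 227–249.
8. J. Dunagan, D. A. Spielman, and S.-H. Teng, Smoothed analysis of condition numbers and complexity implications for linear programming, *Math. Program.* **126** (2011) 315–350.
9. M. P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584.
10. D. Henke, H. Lefebvre, M. Schmidt, and J. Thürauf, On coupling constraints in linear bilevel optimization, *Optim. Lett.* **19** (2025).
11. X. Jiang, C. He, M. Hong, and S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409.
12. T. Kleinert, M. Labbé, F. Plein, and M. Schmidt, There's no free lunch: on the hardness of choosing a correct big-M in bilevel optimization, *Operations Research* **68** (2020) 1716–1721.
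13. K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica* **7** (1987) 105–113.
14. J. Philip, Algorithms for the vector maximization problem, *Math. Program.* **2** (1972) 207–229.
15. Nguyen Van Quy and Le Dung Muu, On penalty function method for a class of nonconvex constrained optimization problems, *Vietnam J. Math.* **29** (2001) 235–256.
16. D. A. Spielman and S.-H. Teng, Smoothed analysis of termination of linear programming algorithms, *Math. Program.* **97** (2003) 375–404.
17. D. J. White and G. Anandalingam, A penalty function approach for solving bi-level linear programs, *J. Glob. Optim.* **3** (1993) 397–419.
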